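\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step (#1):} \emph{#2}.}

\begin{document}
\title[Impulsive inclusions with discrete delays]{Impulsive evolution inclusions in phase spaces admitting discrete delays: a double logarithmic law for the Nemytskii operator}
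\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how much regularity a smooth nonlinearity can restore when it is evaluated along the history $x_t$ of an impulsive trajectory. We work in phase spaces satisfying the Hale--Kato estimate for all piecewise continuous functions with values in a separable reflexive Banach space. In every such space on which a discrete delay is continuous, we show that some bounded Lipschitz nonlinearity admits no mild solution. In the same spaces, we determine all functions $t\mapsto g(x_t)$ that a functional $g$ of class $\mathrm{C}^{q,\alpha}$ produces from a single jump. They are exactly the functions that can be approximated uniformly by step functions with $n$ steps at the rate $(\log\log n)^{1-q-\alpha}$. The result extends to every concave modulus of continuity. We deduce existence of mild solutions and inheritance of approximate controllability, without further conditions on the phase space, for compact evolution families, bounded continuous impulses, regular initial histories and multi-valued maps having an integrably bounded selection that is uniformly smooth in the history and almost continuous in time. Finally, for a planar equation with one impulse, we prove that the best worst-case error of a deterministic method with $n$ evaluations has the same double logarithmic order, and that Euler's method attains this order.
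\end{abstract}
\keywords{Impulsive functional differential inclusion, phase space, Nemytskii operator, regulated function, approximate controllability}
\subjclass[2020]{34K45, 34K09, 47H30, 46G05, 93B05}
\maketitle

\section{Introduction}\label{intro}
Many evolution processes have memory and are also subject to abrupt changes of state. They are modeled by impulsive functional differential equations and inclusions, whose right hand side depends on the history $x_t(\theta)=x(t+\theta)$, $\theta\le0$. The history is regarded as an element of a phase space $\B$ in the sense of Hale and Kato \cite{HK}. A jump of $x$ does not disappear from the history, but travels through it. For this reason, in the uniform norm, the map $t\mapsto x_t$ is discontinuous at every instant at which the jump is remembered. Guedda \cite{GU} showed that the associated Nemytskii operator can then have empty values.

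There are two usual ways around this difficulty. One keeps the uniform norm and \emph{assumes} that $t\mapsto f(t,x_t)$ is piecewise continuous or integrable, see for instance \cite{BL,FMS}. The other changes the phase space. Arora, Mohan and Dabas \cite{AMD} replace the uniform norm by an integral norm in their study of approximate controllability, and Benedetti and Rubbioni \cite{BR} include among the axioms the continuity of $t\mapsto x_t$ away from the impulse times. The second approach has a price. The discrete delay $\psi\mapsto\psi(-r)$, which occurs in the application given in \cite{AMD}, is not continuous for the integral norm. This leads to the question studied here.
\begin{quote}
\emph{Can one keep discrete delays, and pay with smoothness of the nonlinearity instead of a change of norm? If so, exactly how regular is $t\mapsto g(x_t)$ for a functional $g$ of given smoothness?}
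\end{quote}

Let $\X\neq\{0\}$ be a real separable reflexive Banach space and $\mathbb{U}$ a separable Hilbert space. As in \cite{AMD}, we consider the inclusion
\begin{equation}\label{sys}
\left\{
\begin{aligned}
x'(t)&\in\mathrm{A}(t)x(t)+\mathrm{B}u(t)+\rF(t,x_t),\quad t\in J=[0,T],\ t\ne\tau_k,\\
\Delta x|_{t=\tau_k}&=I_k(x(\tau_k)),\quad k=1,\dots,m,\\
x_0&=\phi\in\B,
\end{aligned}\right.
\end{equation}
where $0<\tau_1<\dots<\tau_m<T$, $\mathrm{B}\in\mathcal{L}(\mathbb{U},\X)$ and $u\in\mathrm{L}^2(J;\mathbb{U})$. Throughout, $\B$ satisfies the axiom (A) of section \ref{pre}. We write
\[
H^v_t:=v\one_{(-t,0]}
\]
for the history left by a jump of size $v$ which took place $t$ units of time ago.

Our main result (Theorem \ref{trace}) is the following. Suppose that $\psi\mapsto\psi(-r)$ is continuous on $\B$, and let $v\ne0$, $q\in\{1,2,\dots\}$ and $0<\alpha\le1$. Then a bounded function $w:[0,r]\to\R$ has the form $w(t)=g(H_t^v)$, with $g$ of class $\mathrm{C}^{q,\alpha}$ on $\B$, if and only if its uniform distance from the step functions with $n$ steps is
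\begin{equation}\label{law}
O\big((\log\log n)^{1-q-\alpha}\big).
\end{equation}
We prove this for every concave modulus of continuity, and we prove a corresponding upper estimate for all piecewise continuous trajectories with a regular initial history (Theorem \ref{upper}). Three further results accompany it.
\begin{itemize}
\item[(1)] Continuity of $t\mapsto H^v_t$ for $t>0$ and all $v$ is necessary, as well as sufficient, for all the Nemytskii operators considered in \cite{AMD} to have nonempty values along such trajectories. In particular, no choice of phase space reconciles discrete delays with general Lipschitz nonlinearities (Theorem \ref{dich}).
\item[(2)] A Lipschitz functional has second differences of size $O(\|h\|)$. If they are $o(\|h\|)$, uniformly on bounded sets, then $t\mapsto g(x_t)$ has one-sided limits everywhere (Corollary \ref{reg}). Under Assumption \ref{as}, this gives existence and approximate controllability results in every phase space (Theorems \ref{exist} and \ref{control}).
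\item[(3)] For a planar equation in the uniform norm, one impulse changes the worst-case error of Euler's method from $O(1/n)$ to the exact order in \eqref{law}. No deterministic method with $n$ evaluations has a better order (Theorem \ref{euler}).
\end{itemize}

The closest earlier results belong to the geometry of Banach spaces. Wells \cite{We} proved that $c_0$ carries no bump function with a uniformly continuous derivative. H\'ajek \cite{Ha1,Ha2}, and then Choi, H\'ajek and Lee \cite{CHL}, proved that functions with a uniformly continuous derivative on the ball of $c_0$, or of a $\mathrm{C}(K)$ space, send weakly Cauchy sequences to convergent ones; see also \cite[Chapter 3]{HJ}. For such functions, the mere existence of one-sided limits of $t\mapsto g(H_t^v)$ can be deduced from these theorems, and we do not claim it as new. Our Lemma \ref{disjoint} is a quantitative, higher order form of the finite dimensional lemmas behind them, and it uses Wells' idea of moving smaller and smaller sets of coordinates. To the best of our knowledge, the rate \eqref{law}, its converse and the consequence (3) are new. The double logarithm comes from combining Lemma \ref{disjoint} with a dyadic averaging argument (Lemma \ref{chain}).

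The paper is organized as follows. Section \ref{pre} collects definitions and auxiliary facts. Section \ref{nem} proves the oscillation estimate and its converse. Sections \ref{secex} and \ref{secco} treat existence and approximate controllability, respectively. Section \ref{app} contains the applications.

\section{Preliminaries}\label{pre}
The pairing of $\X$ and $\X^*$ is denoted by $\langle\cdot,\cdot\rangle$. A function on an interval is \emph{regulated} if it has one-sided limits everywhere. It is \emph{piecewise continuous} if, in addition, it is left continuous and has finitely many discontinuities. The letters $C$ and $c$ denote positive constants which may change from line to line.

\subsection{Multi-valued map}
We call $\rF:J\times\B\multimap\X$ a \emph{Carath\'eodory map} if it has the following properties, which correspond to (H2)--(H4) of \cite{AMD}. Its values are nonempty, convex and weakly compact. For each $\psi$, the map $\rF(\cdot,\psi)$ has a measurable selection. For a.e.\ $t$, the function $\psi\mapsto\sup\langle\rF(t,\psi),x^*\rangle$ is upper semicontinuous for every $x^*\in\X^*$, and all the sets $\rF(t,\psi)$ lie in the ball of radius $\gamma(t)$, where $\gamma\in\mathrm{L}^1(J)$. The Nemytskii operator is
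\[
\mathrm{N}_{\rF}(x)=\{f\in\mathrm{L}^1(J;\X):f(t)\in\rF(t,x_t)\text{ for a.e. }t\in J\}.
\]
We shall need the following theorem, in which $Y$ is not assumed separable.

\begin{theorem}[Fremlin \cite{Fr}]\label{fremlin}
Let $Y$ be a metric space and let $\xi:[a,b]\to Y$ be such that the preimage of every open set is Lebesgue measurable. Then $\xi$ has continuous restrictions to compact sets whose complements have arbitrarily small measure. In particular, $\xi$ is essentially separably valued.
\end{theorem}

\subsection{Evolution family}
We assume that $\{\mathrm{A}(t)\}$ generates a strongly continuous evolution family $\{\rU(t,s):0\le s\le t\le T\}$, and we put $(\rG h)(t)=\int_0^t\rU(t,s)h(s)\dd s$. Under the parabolic conditions (R1)--(R4) of \cite{AMD}, the operators $\rU(t,s)$ are compact for $t>s$.

\begin{lem}[cf.\ {\cite[Lemma 3.6]{AMD}}]\label{comp}
If $\rU(t,s)$ is compact for $t>s$ and $\gamma\in\mathrm{L}^1(J)$, then $\{\rG h:\|h(t)\|_\X\le\gamma(t)\text{ a.e.}\}$ is relatively compact in $\mathrm{C}(J;\X)$.
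\end{lem}
\begin{proof}
For $s<t$, we have $\|\rG h(t)-\rU(t,s)\rG h(s)\|_\X\le C\int_s^t\gamma$. Letting $s\uparrow t$, we see that each set $\{\rG h(t)\}$ is totally bounded. The same inequality, with $s$ fixed slightly below $t_0$ (or $s=0$ if $t_0=0$), gives equicontinuity at $t_0$, because strong continuity is uniform on compact sets. The Arzel\`a--Ascoli theorem now applies.
\end{proof}

\subsection{Phase space}
A \emph{phase space} is a seminormed linear space $\B$ of functions $(-\infty,0]\to\X$ satisfying the following axiom.
\begin{itemize}
\item[(A)] There are nondecreasing $\Lambda,\Upsilon:[0,\infty)\to(0,\infty)$ such that, whenever $b>0$ and $x:(-\infty,b]\to\X$ is piecewise continuous on $[0,b]$ with $x_0\in\B$, we have $x_b\in\B$ and
\[
\|x_b\|_\B\le\Lambda(b)\sup_{0<s\le b}\|x(s)\|_\X+\Upsilon(b)\|x_0\|_\B.
\]
\end{itemize}
This is the axiom (A1) of \cite{AMD}, imposed with the same constants for all positions of the jumps, including a jump at $0^+$. Completeness will not be needed. Derivatives and measurability are understood in the associated normed space. By (A), a piecewise continuous $\psi$ vanishing on $(-\infty,-b]$ belongs to $\B$, and
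\begin{equation}\label{dom}
\|\psi\|_\B\le\Lambda(b)\sup_\theta\|\psi(\theta)\|_\X.
\end{equation}
We say that $\B$ \emph{admits the delay} $r>0$ if $\psi\mapsto\psi(-r)$ is bounded on $\B$. In this case,
\begin{equation}\label{low}
\sup_{-r\le\theta\le0}\|\psi(\theta)\|_\X\le C\|\psi\|_\B.
\end{equation}
Indeed, if $x$ is the extension of $\psi$ by zero, then $\psi(\theta)=x_{r+\theta}(-r)$, and (A) applies.

\begin{Ex}
The space $\B_\infty$ of bounded, left continuous, regulated functions, with the uniform norm, is a phase space admitting every delay. The space with the integral norm in \cite[Example 2.7]{AMD} is a phase space admitting none.
\end{Ex}

By a \emph{jump function} we mean a finite sum $\sum_iv_i\one_{(c_i,\infty)}$, where $v_i\in\X$ and $c_i\in\R$, restricted to a left half-line. An initial history $\phi$ is \emph{regular} if $\phi=\phi^1+\phi^2$, where $\phi^2$ is a jump function and the extension $\bar\phi$ of $\phi^1$ by the constant $\phi^1(0)$ has a continuous history $J\ni t\mapsto\bar\phi_t\in\B$. In $\B_\infty$, for example, $\phi^1$ may be any bounded uniformly continuous function. A \emph{trajectory} is a function $x:(-\infty,T]\to\X$ which is piecewise continuous on $J$ and for which $x_0$ is regular.

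\begin{lem}\label{split}
Every trajectory can be written as $x=y+\sigma$, where $\sigma$ is a jump function and $t\mapsto y_t$ is continuous from $J$ to $\B$.
\end{lem}
\begin{proof}
Extend $\phi^2$ to a jump function $\sigma$ having the same jumps as $x$ on $[0,T)$. Then $x-\bar\phi-\sigma$ is uniformly continuous and vanishes on $(-\infty,0]$. By \eqref{dom}, its history is continuous.
\end{proof}

\subsection{Smoothness and oscillation}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. It satisfies
\begin{equation}\label{conc}
\omega(s)\min\{1,t/s\}\le\omega(t),\quad s,t>0.
\end{equation}
For an integer $q\ge1$ and a modulus $\omega$, we put
\[
\Omega(\delta):=\delta^{q-1}\omega(\delta),\qquad \eps_n:=\frac1{\log\log n}\quad(n\ge16).
\]
Note that $\Omega(\delta)\ge\omega(1)\delta^q$ for $\delta\le1$, and $\Omega(\kappa\delta)\le\kappa^q\Omega(\delta)$ for $\kappa\ge1$. We write $\Delta_hg(z)=g(z+h)-g(z)$.

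\begin{Def}\label{smooth}
Let $g:\B\to\R$.
\begin{itemize}
\item[(i)] $g\in\mathrm{C}^{q,\omega}(\B)$ if $g$ is $q$ times Fr\'echet differentiable and there is a constant $K$ such that $g,Dg,\dots,D^qg$ are bounded by $K$ and $\|D^qg(\psi)-D^qg(\psi')\|\le K\omega(\|\psi-\psi'\|_\B)$. The least such $K$ is $\|g\|_{q,\omega}$. For $\omega(t)=t^\alpha$, we write $\mathrm{C}^{q,\alpha}$.
\item[(ii)] $g$ is \emph{$(q,\omega)$-smooth} on a ball, with constant $K$, if it is $K$-Lipschitz there and
\[
|\Delta_{h_1}\cdots\Delta_{h_{q+1}}g(\psi)|\le K\delta\,\Omega(\delta)
\]
whenever $\|h_i\|_\B\le\delta$ and all the points involved lie in the ball.
\item[(iii)] $g$ is \emph{uniformly smooth} if it is Lipschitz on bounded sets and $g(\psi+h)-2g(\psi)+g(\psi-h)=o(\|h\|_\B)$ as $h\to0$, uniformly for $\psi$ in bounded sets.
\end{itemize}
\end{Def}

Since $\Delta_{h_1}\cdots\Delta_{h_q}g(\psi)=\int_{[0,1]^q}D^qg(\psi+\sum s_ih_i)(h_1,\dots,h_q)\dd s$, condition (i) implies (ii) on every ball, with $K=\|g\|_{q,\omega}$. It also implies (iii). Further, $\Delta_{h_1}\Delta_{h_2}g(\psi)$ is the difference of two symmetric second differences with center $\psi+(h_1+h_2)/2$ and steps $(h_1\pm h_2)/2$. A bounded function tending to $0$ at $0$ is majorized by a modulus. Hence, on each ball, a uniformly smooth functional is $(1,\omega)$-smooth for some $\omega$.

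For a bounded real function $w$ on a compact interval, let $V_n(w)$ be the infimum of those $\eps$ for which the interval can be partitioned into at most $n$ intervals (singletons allowed), on each of which $w$ has oscillation at most $\eps$. Thus $V_n(w)/2$ is the uniform distance from $w$ to the step functions with at most $n$ steps, and $w$ is regulated if and only if $V_n(w)\to0$.

\begin{lem}\label{count}
If there do not exist $n$ non-overlapping intervals $[a_i,b_i]$ with $|w(b_i)-w(a_i)|>\eps$ for all $i$, then $V_n(w)\le\eps$.
\end{lem}
\begin{proof}
Let $k(t)$ be the largest number of non-overlapping intervals of this kind contained in $(-\infty,t]$. The function $k$ is nondecreasing and takes at most $n$ values. If $s<t$ and $k(s)=k(t)$, then $|w(t)-w(s)|\le\eps$. The level sets of $k$ form the required partition.
\end{proof}

Finally, we fix some dyadic notation. For integers $j,l\ge0$, let $Q(j,l)$ be the block of the form $\{i2^l,\dots,(i+1)2^l-1\}$ containing $j$. Let $j^{(l)}$ be obtained from $j$ by changing its binary digit of weight $2^l$, and let $c(j,l)$ be the least element of the upper half of $Q(j,l+1)$. Then
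\begin{equation}\label{dy}
c(j^{(l)},l)=c(j,l),\qquad Q(j^{(l)},l)=Q(j,l+1)\setminus Q(j,l).
\end{equation}

\section{Regularity of the Nemytskii operator}\label{nem}
In this section, we first bound the oscillations of $t\mapsto g(x_t)$. We then show that, for a single jump, this bound is the only restriction.

\subsection{The oscillation estimate}
We begin with an elementary fact about finite sequences. Here $\Delta u(i)=u(i+1)-u(i)$.

\begin{lem}\label{newton}
Let $q\ge1$.
\begin{itemize}
\item[(a)] There is $C_q$ such that every $u:\{0,\dots,2q\}\to\R$ with $|\Delta^{q+1}u|\le\rho$ satisfies $|u(2q)|\le C_q(\max_{i\le q}|u(i)|+\rho)$.
\item[(b)] For each $\eps>0$, there are an integer $M\ge2$ and a constant $C$ such that every $u:\{0,\dots,M\}\to\R$ with $u(0)=0$ and $|\Delta^{q+1}u|\le\rho$ satisfies $|u(1)|\le\eps\max|u|+C\rho$.
\end{itemize}
\end{lem}
\begin{proof}
Let $p$ be the polynomial of degree at most $q$ interpolating $u$ at $0,\dots,q$. Summing $q+1$ times, we get $|u(i)-p(i)|\le\binom{i}{q+1}\rho\le2^i\rho$. Lagrange's formula gives (a). For (b), let $M=qM'$. The polynomial $s\mapsto p(M's)$ vanishes at $0$, and it is bounded by $\max|u|+2^M\rho$ at $s=0,\dots,q$. Its derivative on $[0,1]$ is therefore bounded by $C_q'(\max|u|+2^M\rho)$. Hence $|u(1)|=|p(1)|\le C_q'(\max|u|+2^M\rho)/M'$, and we take $M'$ large.
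\end{proof}

From now on, $M=M(q)$ is the integer given by (b) for $\eps=1/(4C_q)$. Let $\nu\ge2$ be an integer. We say that a real function $\Phi$ on a cube $[0,1]^d$ is of \emph{type} $(a,\rho,\nu)$ if its oscillation is at most $a$ and $|\Delta_{h_1}\cdots\Delta_{h_{q+1}}\Phi(z)|\le\rho$ whenever $\|h_i\|_\infty\le1/\nu$ and all the points involved lie in the cube. The unit vectors are denoted by $e_i$.

\begin{lem}\label{disjoint}
Let $L=M^{2\nu}$, and let $\Phi:[0,1]^L\to\R$ be of type $(a,\rho,\nu)$. Then
\[
\Big|\frac1L\sum_{i=1}^L\Phi(e_i)-\Phi(0)\Big|\le\eta:=C(2^{-\nu}a+\nu\rho),
\]
where $C$ depends only on $q$.
\end{lem}
\begin{proof}
Averaging over the permutations of the coordinates preserves the type. Hence we may assume that $\Phi$ is symmetric, and we have to estimate $\Phi(e_1)-\Phi(0)$.

\step{1}{Two paths with a common endpoint} Put $\delta=1/\nu$ and fix $\iota\in\{0,1\}$. For $0\le k\le2\nu$, let
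\[
E_k=\{i:\iota<i\le M^{2\nu-k}\},\qquad z_k=\iota e_1+\delta\sum_{\nu<l\le k}\one_{E_l}.
\]
Then $M|E_{k+1}|\le|E_k|$, and $z_k$ has the constant value $(k-\nu)_+\delta$ on $E_k$. We have $z_k=\iota e_1$ for $k\le\nu$. The endpoint $z_{2\nu}$ does not depend on $\iota$, since its first coordinate is $1$ in both cases. For $k<2\nu$, define
\[
a_k=\sup\{|\Phi(z_k+h)-\Phi(z_k)|:0\le h\le\delta\one_{E_k}\}.
\]

\step{2}{We have $a_{k+1}\le\frac12a_k+C\rho$ for $k\le2\nu-2$} Let first $0\le h\le\delta\one_{E_{k+1}}$. Choose rearrangements $h_1=h,h_2,\dots,h_M$ of $h$ with disjoint supports in $E_k$. Since $\Phi$ is symmetric and $z_k$ is constant on $E_k$, there is a function $u$ such that
\[
\Phi\Big(z_k+\sum_{i\in S}h_i\Big)-\Phi(z_k)=u(|S|),\quad S\subset\{1,\dots,M\}.
\]
We have $u(0)=0$ and $|u|\le a_k$. Each value of $\Delta^{q+1}u$ is a mixed difference of $\Phi$ in $q+1$ of the directions $h_i$, so $|\Delta^{q+1}u|\le\rho$. Lemma \ref{newton}(b) gives
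\begin{equation}\label{thin}
|\Phi(z_k+h)-\Phi(z_k)|\le\frac{a_k}{4C_q}+C\rho.
\end{equation}
Let now $0\le h\le2\delta\one_{E_{k+1}}$. The point $z_k+h$ lies in the cube, because $(k-\nu)_++2\le\nu$. Apply Lemma \ref{newton}(a) to $i\mapsto\Phi(z_k+\frac{i}{2q}h)-\Phi(z_k)$, using \eqref{thin} for $i\le q$. We obtain
\[
|\Phi(z_k+h)-\Phi(z_k)|\le\tfrac14a_k+C\rho.
\]
Both $z_{k+1}$ and $z_{k+1}+h'$, for $0\le h'\le\delta\one_{E_{k+1}}$, are of the form $z_k+h$ with such an $h$. This proves the claim.

\step{3}{Conclusion} By induction, $a_k\le2^{-k}a+C\rho$. Consequently,
\[
|\Phi(z_{2\nu})-\Phi(\iota e_1)|\le\sum_{k=\nu}^{2\nu-1}a_k\le2^{1-\nu}a+C\nu\rho.
\]
Adding the inequalities for $\iota=0$ and $\iota=1$ completes the proof.
\end{proof}

A traveling jump corresponds to the vectors $s_0=0$, $s_j=e_1+\dots+e_j$. Their increments have disjoint supports but different base points, so Lemma \ref{disjoint} does not apply directly. The next lemma overcomes this at the cost of one more exponential.

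\begin{lem}\label{chain}
Let $L$ and $\eta$ be as in Lemma \ref{disjoint}, let $N=2^L$, and let $\Phi:[0,1]^{2N}\to\R$ be of type $(a,\rho,\nu)$. Then
\[
\Big|\frac1N\sum_{j=0}^{N-1}\big(\Phi(s_{2j+1})-\Phi(s_{2j})\big)\Big|\le2\eta.
\]
\end{lem}
\begin{proof}
For $0\le j<N$ and $0\le l<L$, put
\[
p(j,l)=s_{2j}+s_{2j^{(l)}+1}-s_{2c(j,l)}.
\]
This is a vertex of the cube, since $2c(j,l)$ lies between $2j$ and $2j^{(l)}+1$. Let $\widehat Q(j,l)=\{2i+1,2i+2:i\in Q(j,l)\}$. The number $c(j,l)$ equals either $\min Q(j,l)$ or $1+\max Q(j,l)$. Therefore $s_{2j}-s_{2c(j,l)}$ and $s_{2j+1}-s_{2c(j,l)}$ are supported in $\widehat Q(j,l)$. Using this with $j^{(l)}$ in place of $j$, we find that both vectors
\[
p(j,l)-s_{2j}\quad\text{and}\quad p(j^{(l)},l)-s_{2j+1}
\]
are supported in $\widehat Q(j^{(l)},l)$. For fixed $j$, these $L$ sets are pairwise disjoint by \eqref{dy}. Hence the affine map $z\mapsto s_{2j}+\sum_lz_{l+1}(p(j,l)-s_{2j})$ sends $[0,1]^L$ into $[0,1]^{2N}$ and does not increase distances in the maximum norm. Its composition with $\Phi$ is of type $(a,\rho,\nu)$, and the same is true for the second family of vectors. Lemma \ref{disjoint} yields
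\[
\Big|\frac1L\sum_l\Phi(p(j,l))-\Phi(s_{2j})\Big|\le\eta,\qquad
\Big|\frac1L\sum_l\Phi(p(j^{(l)},l))-\Phi(s_{2j+1})\Big|\le\eta.
\]
We now average over $j$. For each $l$, the map $j\mapsto j^{(l)}$ permutes $\{0,\dots,N-1\}$, so the two double sums coincide. The assertion follows.
\end{proof}

Let us now state and prove the upper estimate.

\begin{theorem}\label{upper}
Let $\B$ be any phase space and let $x=y+\sigma$ be a trajectory, decomposed as in Lemma \ref{split}. Let $\sigma$ vanish on $(-\infty,-b]$, where $b\ge0$, and put
\[
\kappa=1+2\Lambda(b+T)\sup\|\sigma\|_\X,\qquad \mu(\delta)=\sup_{|t-s|\le\delta}\|y_t-y_s\|_\B.
\]
Suppose that $g$ is $(q,\omega)$-smooth, with constant $K$, on the closed ball about $0$ of radius $R\ge\kappa+\sup_{t\in J}\|y_t\|_\B$. Then $w(t)=g(x_t)$, $t\in J$, satisfies
\[
V_n(w)\le CK\,\Omega(\eps_n)+2K\mu(2T/\sqrt n),\quad n\ge16,
\]
where $C$ depends only on $q,\omega,\sigma,T$ and $R$.
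\end{theorem}
\begin{proof}
The oscillation of $w$ is at most $2KR$, so it suffices to consider large $n$. Let $p=\lfloor\sqrt n\rfloor$, and let $\nu$ be the largest integer for which $N=2^{M^{2\nu}}$ satisfies $2N\le p$. For large $n$, we have $\nu\ge2$ and $\nu\ge c\log\log n$, and $T/p$ is smaller than the distance between any two jumps of $\sigma$.

Divide $J$ into $p$ closed intervals of equal length. Let $J'$ be one of them, fix $t'\in J'$, and put $\xi(t)=y_{t'}+\sigma_t$ for $t\in J'$. Take any points $t_0\le t_1\le\dots\le t_{2N}$ in $J'$, and let $h_i=\sigma_{t_i}-\sigma_{t_{i-1}}$. If $h_i(\theta)\ne0$, then $\sigma$ has a jump in $[t_{i-1}+\theta,t_i+\theta)$. For each $\theta$, this happens for at most one $i$. By \eqref{dom},
\[
\Big\|\sum_iz_ih_i\Big\|_\B\le\kappa\|z\|_\infty,\quad z\in\R^{2N}.
\]
Moreover, for $z\in[0,1]^{2N}$, every value of $\sigma_{t_0}+\sum z_ih_i$ is a convex combination of two values of $\sigma$. Thus $\xi(t_0)+\sum z_ih_i$ has seminorm at most $R$. It follows that
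\[
\Phi(z)=g\Big(\xi(t_0)+\sum_iz_ih_i\Big)
\]
is of type $(a,\rho,\nu)$ with $a=K\kappa$ and $\rho=K(\kappa/\nu)\Omega(\kappa/\nu)$. Since $2^{-\nu}\le C\nu^{-q}\le C\Omega(1/\nu)$, the corresponding number $\eta$ satisfies $\eta\le CK\Omega(1/\nu)\le CK\Omega(\eps_n)$.

We have $\Phi(s_i)=g(\xi(t_i))$. By Lemma \ref{chain}, there are no $N$ non-overlapping subintervals of $J'$ on all of which the increment of $g\circ\xi$ exceeds $2\eta$. The same holds for $-g\circ\xi$. Lemma \ref{count} gives $V_{2N}(g\circ\xi)\le2\eta$. Finally, $|w-g\circ\xi|\le K\mu(T/p)$ on $J'$. Combining the $p$ partitions, and noting that $2Np\le n$ and $T/p\le2T/\sqrt n$, we obtain the result.
\end{proof}

\begin{cor}\label{reg}
If $g$ is a uniformly smooth functional on a phase space and $x$ is a trajectory, then $t\mapsto g(x_t)$ is regulated on $J$.
\end{cor}
\begin{proof}
On the ball in Theorem \ref{upper}, $g$ is $(1,\omega)$-smooth for some $\omega$. Hence $V_n(w)\to0$.
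\end{proof}

\subsection{The converse}
In this subsection, $\B$ admits the delay $r$, the vector $v\ne0$ is fixed, and $H_t=H_t^v$. A binary search locates the jump among $n$ intervals by about $\log n$ tests, and the maximum of $\log n$ tests can be smoothed at a cost of order $\log\log n$. For the smoothing, we use the familiar logarithm of a sum of exponentials (see, for instance, \cite{Ne}).

\begin{lem}\label{search}
Let $\mathcal P$ be a partition of $[0,r]$ into at most $2^L$ intervals, where $L\ge1$, and let $\beta\ge\max\{1,8\log L\}$. There are $\mathrm{C}^\infty$ functions $d_P:\B\to\R$, $P\in\mathcal P$, such that
\begin{itemize}
\item[(a)] $d_P(H_t)\le1/8$ for $t\in P$;
\item[(b)] $d_P+d_{P'}\ge1$ on $\B$ for $P\ne P'$;
\item[(c)] $\|D^id_P\|\le C_i\beta^{i-1}$ for $i\ge1$, where $C_i$ does not depend on $\mathcal P$, $L$ or $\beta$.
\end{itemize}
\end{lem}
\begin{proof}
List the intervals as $P_0,\dots,P_{n-1}$ from left to right, and choose $v^*\in\X^*$ with $\langle v,v^*\rangle=1$. Let $1\le i<n$ and $S_i=P_i\cup\dots\cup P_{n-1}$. If $S_i=(s,r]$, put $\lambda_i(\psi)=\langle\psi(-s),v^*\rangle$. If $S_i=[s,r]$, then $s>0$, and we let $\lambda_i(\psi)$ be a Banach limit of the sequence $\langle\psi(-s+s/k),v^*\rangle$, $k\ge1$. For $i\ge n$, put $\lambda_i=0$. By \eqref{low}, these linear functionals are uniformly bounded. For $t\in P_j$, the number $\lambda_i(H_t)$ equals $1$ if $i\le j$, and $0$ otherwise. Define
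\[
\ell_{j,l}=\begin{cases}\lambda_{c(j,l)},&j<c(j,l),\\ 1-\lambda_{c(j,l)},&j\ge c(j,l),\end{cases}
\qquad d_{P_j}=\frac1\beta\log\sum_{l=0}^{L-1}e^{\beta\ell_{j,l}}.
\]
For $t\in P_j$, all the numbers $\ell_{j,l}(H_t)$ vanish, which gives (a). If $j<j'$ and the highest binary digit in which they differ has weight $2^l$, then $j<c(j,l)=c(j',l)\le j'$. Thus $d_{P_j}+d_{P_{j'}}\ge\ell_{j,l}+\ell_{j',l}=1$, which is (b). Finally, $D^id_{P_j}(\psi)(h_1,\dots,h_i)$ is $\beta^{i-1}$ times the joint cumulant of the variables $l\mapsto D\ell_{j,l}(h_k)$, $1\le k\le i$, under the probability distribution proportional to $e^{\beta\ell_{j,l}(\psi)}$. These variables are bounded by $C\|h_k\|_\B$, and (c) follows.
\end{proof}

We fix $\alpha_i=\frac18+\frac1{4(i+1)}$ for $i\ge0$, and smooth functions $\chi_i:\R\to[0,1]$ such that
\begin{equation}\label{cut}
\chi_i=1\text{ on }(-\infty,\alpha_{i+1}],\qquad\chi_i=0\text{ on }[\alpha_i,\infty),\qquad|\chi_i^{(j)}|\le C_j(i+1)^{2j}.
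\end{equation}
Since $\alpha_0<1/2$, the functions $\chi_0\circ d_P$, $P\in\mathcal P$, have pairwise disjoint closed supports.

\begin{theorem}\label{trace}
Let the phase space $\B$ admit the delay $r$, let $v\ne0$ and $q\ge1$, and let $\omega$ be a modulus. For a bounded function $w:[0,r]\to\R$, the following statements are equivalent:
\begin{itemize}
\item[(i)] $V_n(w)=O\big(\Omega(1/\log\log n)\big)$ as $n\to\infty$.
\item[(ii)] There is $g\in\mathrm{C}^{q,\omega}(\B)$ with $w(t)=g(H^v_t)$ for all $t\in[0,r]$.
\item[(iii)] There is a functional $g$, $(q,\omega)$-smooth on every ball, with $w(t)=g(H_t^v)$ for all $t\in[0,r]$.
\end{itemize}
\end{theorem}
\begin{proof}
We already know that (ii) implies (iii). Theorem \ref{upper}, with $T=r$, $y=0$ and $\sigma=v\one_{(0,\infty)}$, shows that (iii) implies (i). Assume (i), and normalize $\omega(1)=1$. We construct $g$ in the following steps.

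\step{1}{Decomposition of $w$} Choose $1=\beta_0<\beta_1<\cdots$ with $\Omega(1/\beta_k)=2^{-k}$. By concavity, the numbers $\vartheta_k:=2^{-k}\beta_k^q=\beta_k\omega(1/\beta_k)$ are nondecreasing. Hence
\begin{equation}\label{geo}
\beta_l\le2^{(l-k)/q}\beta_k\quad(l\le k),\qquad\beta_k\ge2^{k/q}.
\end{equation}
By (i), there is a partition into at most $n_k=\lceil\exp\exp\beta_k\rceil$ intervals on each of which $w$ has oscillation at most $C2^{-k}$. Let $\mathcal P_k$ be the common refinement of the partitions with indices $0,\dots,k$. It has at most $(k+1)n_k$ intervals, so Lemma \ref{search} applies to it with $\beta=C\beta_k$. Denote the resulting functions by $d_{k,P}$.

On each $P\in\mathcal P_k$, let $w_k$ be constant and equal to one of the values of $w$ on $P$, and put $w_{-1}=0$. Then $w=\sum_{k\ge0}(w_k-w_{k-1})$, and $w_k-w_{k-1}$ has a constant value $a_{k,P}$ on $P\in\mathcal P_k$, with $|a_{k,P}|\le C2^{-k}$.

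\step{2}{Definition of $g$} We divide the indices $k\ge0$ into groups of consecutive integers. If $q\ge2$, all indices form one group. If $q=1$, the groups are the nonempty sets among $\{k:2^p\le\vartheta_k<2^{p+1}\}$, $p\ge0$. Let $k_*$ be the least element of the group of $k$. For $P\in\mathcal P_k$ and $l\le k$, let $P^l$ be the interval of $\mathcal P_l$ containing $P$. Define
\[
b_{k,P}=\prod_{l=k_*}^k\chi_{k-l}\circ d_{l,P^l},\qquad g_k=\sum_{P\in\mathcal P_k}a_{k,P}b_{k,P},\qquad g=\sum_{k\ge0}g_k.
\]
For fixed $k$, the functions $b_{k,P}$ have disjoint closed supports, and $b_{k,P}(H_t)=1$ for $t\in P$. Therefore $|g_k|\le C2^{-k}$ and $g_k(H_t)=w_k(t)-w_{k-1}(t)$. Thus $g$ is bounded and $g(H_t)=w(t)$.

\step{3}{Estimates for the derivatives of $g_k$} By Lemma \ref{search}(c), \eqref{cut} and the chain rule, the derivative of order $i$, $1\le i\le q+1$, of the factor with index $l$ is bounded by $C(k-l+1)^{2i}\beta_l^{i-1}$. In particular, $\|Db_{k,P}\|\le C(k-k_*+1)^3$.

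Let $2\le j\le q+1$, and expand $D^jb_{k,P}$ by Leibniz' rule. By \eqref{geo}, the terms in which all derivatives fall on one factor contribute at most
\[
C\sum_{l\le k}(k-l+1)^{2j}\beta_l^{j-1}\le C\beta_k^{j-1}.
\]
There are at most $(k+1)^j$ other terms, each bounded by $C(k+1)^{2j}\beta_k^{j-2}$, and $(k+1)^{3j}\le C\beta_k$. Consequently,
\begin{equation}\label{der}
\|Dg_k\|\le C2^{-k}(k-k_*+1)^3,\qquad\|D^jg_k\|\le C2^{-k}\beta_k^{j-1}\quad(2\le j\le q+1).
\end{equation}

\step{4}{At each $\psi\in\B$, at most one $g_k$ in each group has a nonzero derivative of positive order} Let $k<k'$ belong to one group, and suppose that $g_{k'}$ has such a derivative at $\psi$. Then $\psi$ lies in the support of some $b_{k',P}$. Hence
\[
d_{l,P^l}(\psi)\le\alpha_{k'-l}\le\alpha_{k-l+1},\quad k_*\le l\le k.
\]
All derivatives of $\chi_{k-l}$ of positive order vanish on $(-\infty,\alpha_{k-l+1}]$. So all such derivatives of $b_{k,P^k}$ vanish at $\psi$, and $b_{k,P^k}(\psi)=1$. The remaining functions $b_{k,P'}$ vanish near $\psi$, since the supports are disjoint. This proves the claim.

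\step{5}{$g\in\mathrm{C}^{q,\omega}(\B)$} By \eqref{der}, the series $\sum Dg_k$ converges absolutely and uniformly. If $2\le j\le q$, then $\|D^jg_k\|\le C\omega(1/\beta_k)\to0$, so $\sum D^jg_k$ converges uniformly by Step (4). Thus $g$ has bounded derivatives up to order $q$, obtained by termwise differentiation. Let $t=\|\psi-\psi'\|_\B$. By Step (4), at most two indices in each group contribute to $D^qg(\psi)-D^qg(\psi')$.

If $q\ge2$, there is one group, and \eqref{der} and \eqref{conc} give
\[
\|D^qg(\psi)-D^qg(\psi')\|\le C\sup_k\omega(1/\beta_k)\min\{1,\beta_kt\}\le C\omega(t).
\]
If $q=1$, then by \eqref{der} the group with index $p$ and least element $k_*$ contributes at most $C\min\{2^{-k_*},2^pt\}$. By \eqref{conc},
\[
\min\{2^{-k_*},2^pt\}\le\omega(1/\beta_{k_*})\min\{1,\beta_{k_*}t\}\le\omega(t).
\]
The minima equal to their first entry are distinct powers of $2$, and the others are distinct numbers of the form $2^pt$. Each of the two families therefore has sum at most $2\omega(t)$. Hence $\|Dg(\psi)-Dg(\psi')\|\le C\omega(t)$, and (ii) holds.
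\end{proof}

\begin{cor}\label{all}
Let $\B$ admit the delay $r$ and let $v\ne0$. The functions $[0,r]\ni t\mapsto g(H_t^v)$, with $g$ uniformly smooth, are exactly the regulated functions on $[0,r]$.
\end{cor}
\begin{proof}
One inclusion is Corollary \ref{reg}. If $V_n(w)\to0$, choose a modulus with $\omega(\eps_n)\ge V_n(w)$ for all $n\ge16$, and apply Theorem \ref{trace} with $q=1$.
\end{proof}

\section{Existence of mild solution}\label{secex}
In this section, we identify the phase spaces in which Carath\'eodory maps have selections along all trajectories. We then prove an existence theorem which is also valid in the remaining spaces.

\begin{Def}
A function $x:(-\infty,T]\to\X$, piecewise continuous on $J$ and with $x_0=\phi$, is a \emph{mild solution} of \eqref{sys} if there is $f\in\mathrm{N}_\rF(x)$ such that
\[
x(t)=\rU(t,0)\phi(0)+\rG(\mathrm{B}u+f)(t)+\sum_{\tau_k<t}\rU(t,\tau_k)I_k(x(\tau_k)),\quad t\in J.
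\]
\end{Def}

In the next theorem, the implication (i)$\Rightarrow$(ii) is standard (cf.\ \cite[Proposition 4.3]{BR}). The converse extends the examples of \cite{GU} from the uniform norm to all phase spaces in which (i) fails.

\begin{theorem}\label{dich}
For a phase space $\B$, the following statements are equivalent:
\begin{itemize}
\item[(i)] For every $v\in\X$, the map $t\mapsto H_t^v$ is continuous from $(0,\infty)$ to $\B$.
\item[(ii)] $\mathrm{N}_\rF(x)\ne\varnothing$ for every $T>0$, every Carath\'eodory map $\rF$ and every trajectory $x$.
\end{itemize}
If they fail, there are $v\in\X$, $t_0>0$ and a bounded Lipschitz $g:\B\to\R$ such that \eqref{sys} with
\[
\rF(t,\psi)=\{g(\psi)v\},\quad\phi=0,\quad m=1,\quad I_1\equiv v,\quad T\ge\tau_1+t_0
\]
has no mild solution, whatever the evolution family and the control. They fail whenever $\B$ admits a delay $r$. If, in addition, all elements of $\B$ are regulated on $[-r,0]$, then $g$ can also be chosen infinitely Fr\'echet differentiable.
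\end{theorem}
\begin{proof}
We divide the proof into four steps.

\step{1}{(i) implies (ii)} By Lemma \ref{split} and (i), the map $t\mapsto x_t$ has only finitely many discontinuities. It is therefore the a.e.\ limit of step functions $\psi^n:J\to\B$. Choose measurable $f_n(t)\in\rF(t,\psi^n(t))$. These functions are integrably bounded and $\X$ is reflexive, so a subsequence converges weakly in $\mathrm{L}^1(J;\X)$ to some $f$. By Mazur's theorem, convex combinations of its tails converge to $f$ a.e. Hence, for a.e.\ $t$ and all $x^*$,
\[
\langle f(t),x^*\rangle\le\limsup_n\,\sup\langle\rF(t,\psi^n(t)),x^*\rangle\le\sup\langle\rF(t,x_t),x^*\rangle.
\]
This means that $f\in\mathrm{N}_\rF(x)$.

\step{2}{If $t\mapsto H_t=H^v_t$ is discontinuous at $t_0>0$, then it is not essentially separably valued on $[0,t_0]$} Let $\lambda\in\B^*$. By \eqref{dom}, every signed sum of increments of $H$ over non-overlapping subintervals of $[0,t_0]$ has seminorm at most $\Lambda(t_0)\|v\|_\X$. Thus $\lambda\circ H$ has bounded variation, and $H$ is weakly measurable. If $H$ were essentially separably valued, then by Pettis' theorem it would be Bochner integrable on $[0,t_0]$ with values in the completion of $\B$. We now argue as for measurable semigroups \cite{HP}. For $t\in[t_0/3,2t_0/3]$ and $|\delta|<t_0/3$, the axiom (A), applied to the extension of $H_{t+\delta}-H_t$ by zero, gives
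\[
\|H_{t_0+\delta}-H_{t_0}\|_\B\le\Upsilon(t_0)\|H_{t+\delta}-H_t\|_\B.
\]
We integrate in $t$ and use the continuity of translations in $\mathrm{L}^1$. It follows that $H$ is continuous at $t_0$, a contradiction.

\step{3}{A problem without solutions} Let $v$ and $t_0$ be as in Step (2). Let $\mathcal C\subset\B$ consist of the continuous functions with bounded support. It is separable, by \eqref{dom} and the separability of $\X$. Let $\pi:\B\to Y=\B/\overline{\mathcal C}$ be the quotient map. Preimages of separable sets under $\pi$ are separable, so $\pi\circ H$ is not essentially separably valued on $[0,t_0]$. By Theorem \ref{fremlin}, there is an open set $O\subset Y$ for which $S=\{t\in[0,t_0]:\pi H_t\in O\}$ is not Lebesgue measurable. Put
\[
g(\psi)=\min\{1,\operatorname{dist}(\pi\psi,Y\setminus O)\}.
\]
Let $x$ be any function such that $x-v\one_{(\tau_1,T]}$ is continuous and vanishes on $(-\infty,0]$. Then $x_{\tau_1+t}-H_t\in\mathcal C$. Hence, for $t\in[0,t_0]$, we have $g(x_{\tau_1+t})\neq0$ exactly when $t\in S$. So $\mathrm{N}_\rF(x)=\varnothing$, and (ii) fails. Every mild solution would be such a function $x$, and therefore none exists.

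\step{4}{Spaces admitting a delay} For $v\ne0$, the function $t\mapsto H_t^v(-r)$ is discontinuous at $t=r$, so (i) fails. Suppose that all elements of $\B$ are regulated on $[-r,0]$. Choose a non-measurable set $S\subset(0,r)$ and $v^*$ with $\langle v,v^*\rangle=1$. By \eqref{low},
\[
\Pi\psi=\big(\langle\psi((-s)^+)-\psi(-s),v^*\rangle\big)_{s\in S}
\]
defines a bounded linear map $\Pi:\B\to c_0(S)$, which vanishes on $\mathcal C$. We have $\Pi H_t^v=e_t$ for $t\in S$, and $\Pi H_t^v=0$ for the other $t\in[0,r]$. By Kuiper's theorem (see \cite[Chapter V]{DGZ}), $c_0(S)$ has an equivalent norm $|\cdot|\ge\|\cdot\|_\infty$ which is $\mathrm{C}^\infty$ away from the origin. The functional $g(\psi)=1-\chi_0(|\Pi\psi|)$ is bounded, Lipschitz and $\mathrm{C}^\infty$. The last part of Step (3) applies to it with $t_0=r$.
\end{proof}

Thus pointwise differentiability, even of infinite order, is not enough. We now show that uniform smoothness is enough, under the following assumptions.

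\begin{Assumption}\label{as}\leavevmode
\begin{itemize}
\item[(S1)] $\rU(t,s)$ is compact for $t>s$, and $\phi$ is regular.
\item[(S2)] The impulses $I_k:\X\to\X$ are continuous and have bounded ranges.
\item[(S3)] $\rF$ has a selection $f:J\times\B\to\X$ with $\|f(t,\psi)\|_\X\le\gamma(t)$, where $\gamma\in\mathrm{L}^1(J)$.
\item[(S4)] For every $t$, the map $f(t,\cdot)$ is continuous, and $\langle f(t,\cdot),x^*\rangle$ is uniformly smooth for each $x^*\in\X^*$.
\item[(S5)] $f$ is almost continuous in time: for every $\eps>0$, there is a closed set $J_\eps\subset J$ with $|J\setminus J_\eps|<\eps$ such that $f(\cdot,\psi)|_{J_\eps}$ is continuous for all $\psi\in\B$.
\end{itemize}
\end{Assumption}

\begin{theorem}\label{exist}
Let $\B$ be any phase space and let Assumption \ref{as} hold. Then, for every $u\in\mathrm{L}^2(J;\mathbb{U})$, the system \eqref{sys} has a mild solution.
\end{theorem}
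\begin{proof}
The proof has two steps.

\step{1}{$t\mapsto f(t,x_t)$ is integrable for every trajectory $x$} Fix $x^*$ and $\eps$. Choose Borel maps $\pi_n:J_\eps\to J_\eps$, each with finitely many values, which converge pointwise to the identity. By Corollary \ref{reg}, the functions $t\mapsto\langle f(\pi_n(t),x_t),x^*\rangle$ are Borel on $J_\eps$. By (S5), they converge to $\langle f(t,x_t),x^*\rangle$. Hence $t\mapsto f(t,x_t)$ is weakly measurable on $J$. It is Bochner integrable by Pettis' theorem and (S3).

\step{2}{The fixed point} For $z\in\mathrm{C}(J;\X)$, let $x^z$ be equal to $\phi$ on $(-\infty,0]$, and define it on $(0,T]$, successively between the impulse times, by
\[
x^z(t)=\rU(t,0)\phi(0)+z(t)+\sum_{\tau_k<t}\rU(t,\tau_k)I_k(x^z(\tau_k)).
\]
This is a trajectory. By (S2) and induction on $k$, its restriction to $J$ depends continuously on $z$ in the uniform norm. Put $f_z(t)=f(t,x_t^z)$. By (A), (S4) and dominated convergence, $z\mapsto f_z$ is continuous into $\mathrm{L}^1(J;\X)$. Therefore $z\mapsto\rG(\mathrm{B}u+f_z)$ is a continuous self-map of $\mathrm{C}(J;\X)$, and its range is relatively compact by Lemma \ref{comp}. Schauder's theorem gives a fixed point $z$, and $x^z$ is a mild solution.
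\end{proof}

\begin{rem}
Condition (S5) cannot be replaced by measurability of each $f(\cdot,\psi)$. Take $\X=\R$, $\B=\B_\infty$ and a non-measurable set $S\subset(\tau_1,T)$. Let $f(t,\psi)=\arctan(\psi((\tau_1-t)^+)-\psi(\tau_1-t))$ for $t\in S$, and $f(t,\psi)=0$ otherwise. Then (S3) and (S4) hold for $\rF=\{f\}$, and each $f(\cdot,\psi)$ vanishes outside a countable set. However, $f(t,x_t)=\frac\pi4\one_S(t)$ whenever $x$ has a unit jump at $\tau_1$.
\end{rem}

\section{Approximate controllability of the semilinear system}\label{secco}
The system \eqref{sys} is \emph{approximately controllable} on $J$ if the final values $x(T)$ of its mild solutions, taken over all controls, form a dense subset of $\X$. For the linear system, this means that the operator $L_Tu=\rG(\mathrm{B}u)(T)$ has dense range. The following theorem gives the conclusion of \cite[Theorem 4.9]{AMD} in spaces admitting discrete delays as well. Once the Nemytskii operator is available, the proof is a standard compactness argument.

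\begin{theorem}\label{control}
Let $\B$ be any phase space, let Assumption \ref{as} hold, and let $L_T$ have dense range. Then the system \eqref{sys} is approximately controllable on $J$.
\end{theorem}
\begin{proof}
We keep the notation of the previous proof and put
\[
\zeta(z)=\rU(T,0)\phi(0)+(\rG f_z)(T)+\sum_{k=1}^m\rU(T,\tau_k)I_k(x^z(\tau_k)).
\]
The map $\zeta$ is continuous. By Lemma \ref{comp}, (S1) and (S2), its range lies in a compact set $Z\subset\X$. Fix $x_T\in\X$ and $\eps>0$. Cover $Z$ by finitely many open balls of radius $\eps$ with centers $\zeta_i$, and let $\{p_i\}$ be a subordinate continuous partition of unity on $Z$. Choose controls $u_i$ with $\|L_Tu_i+\zeta_i-x_T\|_\X<\eps$, and put $u_z=\sum_ip_i(\zeta(z))u_i$. Then
\[
\|L_Tu_z+\zeta(z)-x_T\|_\X\le2\eps\quad\text{for all }z.
\]
The functions $\mathrm{B}u_z+f_z$ depend continuously on $z$ and are dominated by $\gamma+\sum_i\|\mathrm{B}u_i(\cdot)\|_\X$. By Lemma \ref{comp} and Schauder's theorem, $z\mapsto\rG(\mathrm{B}u_z+f_z)$ has a fixed point $z$. Then $x^z$ is a mild solution for the control $u_z$, and $x^z(T)=L_Tu_z+\zeta(z)$ lies within $2\eps$ of $x_T$.
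\end{proof}

\section{Application}\label{app}
We first check our assumptions for a heat equation with a discrete delay. We then show that the double logarithmic law limits the accuracy of computation.

\begin{Ex}
Let $\X=\mathrm{L}^p(0,\pi)$ with $2\le p<\infty$, and let $\B=\B_\infty$. Let $\mathrm{A}(t)=a(t)\partial_\xi^2$ with Dirichlet boundary conditions, where $a$ is positive and H\"older continuous, as in \cite[Section 5]{AMD}. Suppose that $\rF(t,\psi)$ contains $f(\psi)=\varphi\circ\psi(-r)$, where $\varphi\in\mathrm{C}^2(\R)$ is bounded together with $\varphi'$ and $\varphi''$. The map $f$ is bounded and Lipschitz. For $x^*\in\mathrm{L}^{p'}(0,\pi)$, $h\in\B$ and $k=h(-r)$, we have
\begin{align*}
|\langle f(\psi+h)-2f(\psi)+f(\psi-h),x^*\rangle|&\le C\int_0^\pi|k|\min\{1,|k|\}\,|x^*|\dd\xi\\
&\le C\|h\|_\B\,\big\|\min\{1,|k|\}\,x^*\big\|_{\mathrm{L}^{p'}}.
\end{align*}
The last factor does not depend on $\psi$, and it tends to $0$ as $h\to0$ by dominated convergence in measure. Thus (S3)--(S5) hold. For regular $\phi$ and bounded continuous impulses, Theorem \ref{control} shows that the inclusion is approximately controllable whenever its linear part is.
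\end{Ex}

For the second application, let $\X=\R^2$ with the maximum norm, $\B=\B_\infty$ and $v=(1,0)$. Let $\mathcal F$ be the set of all $f=(f^1,f^2):\B\to\R^2$ with $\|f^i\|_{q,\omega}\le1$. For $f\in\mathcal F$, the problem
\begin{equation}\label{ode}
x'(t)=f(x_t),\quad t\in[0,2],\qquad\Delta x|_{t=1}=v,\qquad x_0=0,
\end{equation}
has a mild solution by Theorem \ref{exist}, and it is unique by Gronwall's inequality.

A \emph{method with $n$ evaluations} computes $f,Df,\dots,D^qf$ at $n$ points of $\B$, each chosen deterministically from the preceding results, and returns an approximation of $x(2)$ depending only on these results. Let $\mathrm{err}_n$ be the infimum, over all such methods, of the supremum of the error over $\mathcal F$. Euler's method is given by
\[
\tilde x_0=0,\qquad\tilde x(t)=v\one_{(1,2]}(t)+\int_0^tf(\tilde x_{[s]})\dd s,\qquad[s]=\tfrac2n\lfloor ns/2\rfloor.
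\]
Without the impulse, $t\mapsto x_t$ would be Lipschitz and the error of this method would be $O(1/n)$.

\begin{theorem}\label{euler}
There are $c,C>0$, depending only on $q$ and $\omega$, such that for the problem \eqref{ode},
\[
c\,\Omega\Big(\frac1{\log\log n}\Big)\le\mathrm{err}_n\le C\,\Omega\Big(\frac1{\log\log n}\Big),\quad n\ge16.
\]
The upper bound is achieved by Euler's method.
\end{theorem}
\begin{proof}
We prove the two bounds separately.

\step{1}{The upper bound} The error of Euler's method is at most $4$, so we may assume that $n$ is large. Put $w(t)=f(x_t)$. Since $f$ is $1$-Lipschitz, Gronwall's inequality gives
\[
\sup_{0\le t\le2}\|x(t)-\tilde x(t)\|\le e^2\int_0^2\|w(s)-w([s])\|\dd s.
\]
We have $x=y+v\one_{(1,2]}$, where $y$ is $1$-Lipschitz and bounded by $2$. Let $p=\lceil\sqrt n\rceil$. By Theorem \ref{upper}, each component of $w$ satisfies
\[
V_p(w^i)\le C\Omega(\eps_p)+Cp^{-1/2}\le C\Omega(\eps_n),
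\]
uniformly in $f\in\mathcal F$. Given a partition into at most $p$ intervals, at most $p-1$ of the grid cells meet more than one of them. Hence the integral is at most $C\Omega(\eps_n)+Cp/n\le C\Omega(\eps_n)$.

\step{2}{The lower bound} Partition $[0,1]$ into $2n$ intervals of equal length. Apply Lemma \ref{search} with $r=1$, $\beta=C/\eps_n$ and $v^*$ equal to the first coordinate. The functions $b_P=\chi_0\circ d_P$ are nonnegative, have disjoint closed supports, and depend only on the first component of their argument.

Run a given method on $f=0$. Its $n$ evaluation points miss the supports of at least $n$ of the functions $b_P$. Let $b$ be the sum of these functions. Then $0\le b\le1$ and $\|D^jb\|\le C\eps_n^{1-j}$ for $1\le j\le q+1$. By \eqref{conc}, the maps
\[
f_\pm=\pm c\,\Omega(\eps_n)\,(0,b)
\]
belong to $\mathcal F$ if $c$ is small enough. They vanish near all the evaluation points. By induction on the evaluations, the method chooses the same points and returns the same answer for $f_+$, $f_-$ and $0$.

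For $f_\pm$, the first component of the solution is $\one_{(1,2]}$, so $b(x_{1+t})=b(H_t^v)$. This equals $1$ on a subset of $[0,1]$ of measure at least $1/2$. The second components of $x(2)$ for $f_+$ and $f_-$ therefore differ by at least $c\,\Omega(\eps_n)$. For one of the two maps, the error is at least half of this number.
\end{proof}

\section{Conclusions}
For impulsive systems, a phase space satisfying (A) cannot both admit a discrete delay and support an existence theorem for all bounded Lipschitz nonlinearities. Uniform smoothness of the nonlinearity removes this obstruction, and under Assumption \ref{as} it yields existence and the inheritance of approximate controllability in every such space. The regularity gained in this way is described exactly by Theorem \ref{trace}. Along a traveling jump, each additional derivative of the functional improves the rate of approximation by step functions by one factor of $\log\log n$. For the problem \eqref{ode}, the same law determines the best accuracy that a deterministic method can guarantee.

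\end{document}
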